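# Storage versus speed in conjugate subgradient methods: dimension-free local complexity bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conjugate subgradient methods solve no quadratic subproblems and store only a few vectors. We study how much speed this costs near a minimizer with quadratic growth and a regular active manifold. Let $n=\log(1/\varepsilon)$. We first give a deterministic conjugate subgradient method on Riemannian manifolds that stores $2k+1$ vectors. Given the problem constants and a nearby starting point, it reaches accuracy $\varepsilon$ with $O(kn^{1+1/k})$ subgradients, independently of the dimension. Our main result is a converse. Every deterministic method that works with linear combinations of $m$ stored vectors needs $n^{1+1/(2m+4)-o(1)}$ subgradients, in the worst case over the dimension and the choice of subgradients. This holds even with free exact line searches, for maxima of convex quadratics and for maxima of Rayleigh quotients on the sphere. In this model the optimal exponent of $n$ is therefore $1+\Theta(1/m)$, and no fixed number of vectors is optimal.

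## 1 Introduction

We study the problem
$$\min_{x\in\mathcal M}f(x),\tag{1}$$
in which $\mathcal M$ is a finite-dimensional Riemannian manifold and $f$ is a locally Lipschitz, possibly nonconvex function accessed through subgradients. Examples include geometric medians and maxima of Rayleigh quotients.

On a convex quadratic, the conjugate gradient (CG) method stores a fixed number of vectors and still finds the best point in the span of all earlier gradients. Wolfe [20] and Lemaréchal [14] carried this recurrence over to nonsmooth convex functions. Bethke, Griewank and Walther [1] treated semismooth nonconvex functions, and Tang, Liang and Chen [19] extended their method to manifolds. The method of [19] has the storage of CG and solves no quadratic programming (QP) subproblems. Its analysis gives no rate, and its authors ask for an accelerated version. Bundle methods, including the Riemannian methods of [7, 11], are the main alternative. A basic question behind this comparison is whether a short recurrence must lose speed on nonsmooth problems.

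On the classical convex classes it need not. The subgradient method and the accelerated gradient method attain the optimal dimension-free rates with a fixed number of vectors. A typical nonsmooth minimizer has more structure, however. It lies on an *active manifold*, along which $f$ is smooth and away from which $f$ grows sharply [4]. Write
$$n=\log(1/\varepsilon),$$
where $\varepsilon$ is the required accuracy. For such minimizers, Davis and Jiang [5] gave a parameter-free method with dimension-free local complexity $O(n^3)$; see also [15]. Linear rates are known for piecewise smooth functions [10, 21], with storage that grows with the number of pieces.

Lower bounds involving storage are known in other settings. Faber and Manteuffel [8] characterized the matrices that admit optimal short Krylov recurrences. Memory–query tradeoffs for general Lipschitz convex functions are proved in [2, 3, 16], with memory counted in bits and bounds expressed through the dimension. Limitations of particular memory schemes for smooth problems are studied in [13]. We know of no earlier result showing that the optimal local rate depends on the number of stored vectors.

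The purpose of this paper is to establish this dependence. We work under Assumption 1 below, which covers the class of [5], and obtain two results.

- **Upper bound (Theorem 4.1).** A nested conjugate subgradient method with $2k+1$ vectors needs $O(kn^{1+1/k})$ subgradients. It uses no QP subproblems, function values or vector transports. It is local and, unlike the method of [5], requires the problem constants.
- **Lower bound (Theorem 5.1).** Every deterministic method that forms linear combinations of $m$ stored vectors needs $n^{1+1/(2m+4)-o(1)}$ subgradients under the worst choice of subgradients. The hard function is a well-conditioned maximum of convex quadratics, in a dimension polynomial in $n$.

Thus $4m+11$ vectors give a strictly smaller exponent than $m$ vectors. The lower bound applies to the method of [19], to limited-memory BFGS with a scalar initial matrix, and to proximal bundle methods with bounded aggregated bundles.

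Section 2 states the assumptions and the computational model. Section 3 presents the method and Section 4 analyzes it. Section 5 proves the lower bound, and Section 6 concludes.

## 2 Preliminaries

Let $R$ be a retraction on $\mathcal M$. Fix $p\in\mathcal M$ such that $R_p$ maps an open subset of $\mathbb E=T_p\mathcal M$ diffeomorphically onto a neighborhood of the minimizer. The Clarke subgradients of $f\circ R_p$ at $x$ are the vectors $\mathrm DR_p(x)^*g$ with $g\in\partial_cf(R_p(x))$. From now on we write $f$ for this pullback and work in the Euclidean space $\mathbb E$.

**Assumption 1.** There are a point $x_*$, positive constants $L\ge\sigma$, $\beta\ge\mu$, $C$, $\bar\rho$, an orthogonal splitting $\mathbb E=U\oplus V$, a symmetric operator $H$ on $U$ with $\mu I\preceq H\preceq\beta I$, and a bilinear map $B:U\times V\to U$ of norm at most $C$, with the following property. If $x=x_*+u+v$ with $u\in U$, $v\in V$ and $\|x-x_*\|\le\bar\rho$, then every $g=g_U+g_V\in\partial_cf(x)$ satisfies

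(a) $\|g\|\le L$;

(b) $\langle g,v\rangle\ge\sigma\|v\|-C\|x-x_*\|^2$;

(c) $\|g_U+B(u,g_V)-Hu\|\le C(\|v\|+\|x-x_*\|^2)$.

The objects $x_*,U,V,H,B$ are unknown to the algorithm. We put $\kappa=L/\sigma$ and $\chi=\beta/\mu$. The next result connects Assumption 1 with the aiming and strong (a)-regularity conditions of [4]. The letter $P$ with a subscript denotes a nearest-point projection.

**Proposition 2.1.** *Let $\mathcal A\ni x_*$ be a $C^3$ submanifold of $\mathbb E$ on which $f$ is $C^3$ and grows quadratically from $x_*$. Suppose that*
$$\langle g,x-P_{\mathcal A}(x)\rangle\ge\sigma\operatorname{dist}(x,\mathcal A),\qquad P_{T_y\mathcal A}\,g-\operatorname{grad}(f|_{\mathcal A})(y)=O(\|x-y\|)$$
*for all $x\in\mathbb E$ and $y\in\mathcal A$ near $x_*$ and all $g\in\partial_cf(x)$. Then Assumption 1 holds.*

*Proof.* Take $x_*=0$ and $U=T_0\mathcal A$. Condition (a) is local Lipschitz continuity. The map $P_{\mathcal A}$ is $C^2$ with derivative $P_U$ at $0$. Hence $x-P_{\mathcal A}(x)=v+O(\|x\|^2)$, which gives (b).

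Write $\mathcal A$ as the graph of $\phi:U\to V$, with $\phi(0)=0$ and $\mathrm D\phi(0)=0$, and set $F(u)=f(u+\phi(u))$. Quadratic growth gives $\nabla F(0)=0$ and $H:=\nabla^2F(0)\succ0$. The tangent space at $y=u+\phi(u)$ is the range of $I+\mathrm D\phi(u)$, so
$$g_U+\mathrm D\phi(u)^*g_V-\nabla F(u)=O(\|v\|+\|u\|^2).$$
Expanding $\mathrm D\phi$ and $\nabla F$ to first order gives (c). ∎

These hypotheses follow from the standing assumptions of [5, Sect. 3]. In particular, they hold for a maximum of smooth functions with affinely independent active gradients, positive multipliers and quadratic growth. This class is preserved by pullback.

We now specify what it means to store $m$ vectors.

**Definition 2.1.** An *$m$-vector method* starts from $x_0$ and the subspace $S_0=\{0\}$. At call $t$ it does the following.

1. It chooses $x_t\in x_0+S_{t-1}$ and receives a subgradient $g_t\in\partial_cf(x_t)$.
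2. It chooses a subspace $S_t\subset S_{t-1}+\mathbb Rg_t$ with $\dim S_t\le m$.

If $f$ is semismooth, the method may also name a direction $\eta_t\in S_{t-1}$ and require $\langle g_t,\eta_t\rangle=f'(x_t;\eta_t)$. Any admissible subgradient may be returned, and a repeated request need not receive the same answer. The output after $N$ calls is a point of $x_0+S_N$.

All choices are deterministic. They may depend on the whole history and on the restriction of $f$ to $x_0$ plus the span of all subgradients received so far.

**Remark 2.1.** Line searches, subspace minimizations and scalar computations are free in this model. In Euclidean space the method of [19] is a 3-vector method. It holds the iterate, the direction and the first directionally active subgradient while it requests the second.

## 3 Nested conjugate subgradient method

Assumption 1 is in force in this section and the next. The notation $O(\cdot)$ and the words "for small $\rho$" involve only its six constants. In the proofs we take $x_*=0$. By (a) and (c), there is a constant $C_1$ such that
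$$\|g_U\|\le C_1\|x-x_*\|.\tag{2}$$

### 3.1 Search direction

Let $q=(1-1/(4\kappa^2))^{1/2}$. The first procedure removes the normal part of the error. It is the subgradient method with geometric steps [9].

> **Normal procedure $\mathrm{NP}(x,\rho)$.** Set $s=\rho$. While $s>\rho^{7/4}/2$, take $g\in\partial_cf(x)$ and set $x\leftarrow x-\frac{\sigma s}{2L^2}g$ and $s\leftarrow qs$. Return $x$.

**Lemma 3.1.** *For small $\rho$, if $\|x-x_*\|\le\rho$, then $\|\mathrm{NP}(x,\rho)-x_*-P_U(x-x_*)\|\le\rho^{7/4}$.*

*Proof.* We show by induction that the current point satisfies $\|x\|\le2\rho$ and $\|v\|\le s$. Put $\alpha=\sigma s/(2L^2)$. For small $\rho$ we have $C\|x\|^2\le\sigma s/2$, so (a) and (b) give
$$\|v-\alpha g_V\|^2\le\|v\|^2-2\alpha\sigma\|v\|+\alpha\sigma s+\alpha^2L^2.$$
Since $2\alpha\sigma\le s$, the right side is largest on $0\le\|v\|\le s$ at $\|v\|=s$, where it equals $q^2s^2$. The step sizes sum to $O(\rho)$, so by (2) the total change in $u$ is $O(\rho^2)$. This closes the induction and proves the estimate. ∎

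The second procedure computes the direction by the shortest-residual update of [14, 20]. Sampling just off the active manifold is the idea of the tangent descent step in [5].

> **Direction procedure $\mathrm{DP}(y,\rho)$.** Take $\eta\in-\partial_cf(y)$. Repeat the following $\lceil8\kappa^2\log(L/\rho)\rceil$ times, stopping if $\eta=0$: take $g\in\partial_cf(y+\rho^{3/2}\eta/\|\eta\|)$ and replace $\eta$ by the shortest vector in the segment $[\eta,-g]$. Return $\eta$.

With $y=\mathrm{NP}(x,\rho)$ and $\eta=\mathrm{DP}(y,\rho)$, define
$$\Phi_\rho(x)=\mathrm{NP}(y+\eta/\beta,\rho^{6/7}),\qquad\Gamma(x,\rho)=x-\Phi_\rho^{\lceil4\chi\rceil}(x),$$
where the power denotes repeated application.

**Lemma 3.2.** *There are an absolute constant $c$, a radius $\rho_0>0$ depending only on the six constants, and a linear operator $A$ with $\|A-I\|\le1/32$, such that*
$$\|\Gamma(x,\rho)-A(x-x_*)\|\le\rho^{4/3}\qquad\text{whenever }\|x-x_*\|\le\rho\le\rho_0.\tag{3}$$
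*One evaluation uses at most $c\chi\kappa^2\log(1/\rho)$ subgradients.*

*Proof.* Put $u=P_Ux$. By Lemma 3.1, $\|y-u\|\le\rho^{7/4}$. All points sampled by DP are therefore within $2\rho^{3/2}$ of $u$. The direction is always a convex combination of their negative subgradients, so $\|\eta_U\|\le2C_1\rho$ by (2).

Suppose that $\|\eta\|\ge4C_1\rho$, and put $d=\eta/\|\eta\|$. Then $\|d_V\|\ge\sqrt3/2$. Condition (b) at $y+\rho^{3/2}d$ gives
$$\langle g,d_V\rangle\ge\sigma\|d_V\|-O(\rho^{1/4}).$$
With (2), this yields $\langle g,d\rangle\ge\sigma/2$ for small $\rho$. For $\alpha=\sigma\|\eta\|/(2L^2)$, the point $(\eta-\alpha g)/(1+\alpha)$ lies in $[\eta,-g]$ and has norm at most $q\|\eta\|$. Since $\|\eta\|$ never increases, the returned direction satisfies $\|\eta\|=O(\rho)$.

By (c), every sampled subgradient satisfies $g_U+B(u,g_V)=Hu+O(\rho^{3/2})$. This relation passes to convex combinations, and $B(u,\eta_V)=O(\rho^2)$. Hence $\eta_U=-Hu+O(\rho^{3/2})$. Moreover $\|y+\eta/\beta\|\le\rho^{6/7}$ for small $\rho$. A second use of Lemma 3.1 gives
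$$\Phi_\rho(x)=Gx+O(\rho^{3/2}),\qquad G=(I-H/\beta)P_U.$$
As $\|G\|\le1-1/\chi$, the ball of radius $\rho$ is mapped into itself for small $\rho$. Iterating proves (3) with $A=I-G^{\lceil4\chi\rceil}$. The cost follows from the lengths of the loops. ∎

### 3.2 Refinement procedure

An evaluation of $\Gamma$ costs an amount proportional to the number of digits it delivers. We therefore make most corrections at low precision, as in variable-precision iterative refinement [12].

Fix an integer $k\ge1$ and $0<\varepsilon<1/e$, and set
$$b=\lceil n^{1/k}\rceil,\qquad\vartheta_i=e^{-b^i},\qquad\delta_i=c_0\vartheta_i,\qquad c_0=\min\{1/128,(\rho_0/2)^{1/3}\}.$$
Given the current iterate $x$, define $\Pi_i(0)=0$ and
$$\Pi_i(z)=\|z\|\,\delta_i^{-3}\,\Gamma\big(x+\delta_i^3z/\|z\|,\,2\delta_i^3\big).$$
If $\|x-x_*\|\le\delta_i^4$, then (3) gives
$$\|\Pi_i(z)-Az\|\le4\delta_i\|z\|\le\vartheta_i\|z\|/32.\tag{4}$$

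> **Refinement procedure $\mathrm{RP}_i(r)$.** If $i=0$, return $r$. Otherwise set $z=0$, perform $b$ updates $z\leftarrow z+\mathrm{RP}_{i-1}(r-\Pi_i(z))$, and return $z$.

### 3.3 Algorithm description

Put $\rho_1=\delta_0^4$. This radius does not depend on $k$ or $\varepsilon$.

> **Algorithm 1.** Set $x=x_0$ and $\rho=\rho_1$. While $\rho>\varepsilon$:
>
> 1. Let $i$ be the largest integer in $\{0,\dots,k-1\}$ with $\rho\le\delta_i^4$.
> 2. Set $x\leftarrow x-\mathrm{RP}_i(\Gamma(x,\rho))$ and $\rho\leftarrow\vartheta_i\rho$.
>
> Return $x$.

**Remark 3.1.** Algorithm 1 is a $(2k+1)$-vector method. It holds $x-x_0$, one pair $(r,z)$ for each of at most $k-1$ open levels, and the current point and direction inside NP or DP. The argument of $\Gamma$ is recovered from $x$ and $z$.

## 4 Convergence analysis

We first bound the error of the refinement procedure.

**Lemma 4.1.** *If $\|x-x_*\|\le\delta_i^4$, then $\|r-A\,\mathrm{RP}_i(r)\|\le\vartheta_i\|r\|/4$.*

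*Proof.* For $i=0$ this follows from $\|A-I\|\le1/32$. Let $i\ge1$ and assume the claim for $i-1$. Write $s=r-Az$ and $w=\Pi_i(z)-Az$. While $\|s\|\le\|r\|$, we have $\|z\|\le\frac{64}{31}\|r\|$. By (4), the residual after one update satisfies
$$\|s^+\|\le\frac{\vartheta_{i-1}}4\|s-w\|+\|w\|\le\frac{\vartheta_{i-1}}4\|s\|+\frac{\vartheta_i}{12}\|r\|.$$
Thus $\|s\|\le\|r\|$ persists. Since $b\ge2$ and $\vartheta_{i-1}^b=\vartheta_i$, the final residual is at most $(\frac1{16}+\frac19)\vartheta_i\|r\|$. ∎

**Theorem 4.1.** *Suppose that Assumption 1 holds and $\|x_0-x_*\|\le\rho_1$. Then Algorithm 1 returns a point within distance $\varepsilon$ of $x_*$. For all $k\ge1$ and all $\varepsilon$ below a threshold depending only on the six constants, it uses at most*
$$c'\chi\kappa^2\,k\,n^{1+1/k}$$
*subgradients, where $c'$ is an absolute constant.*

*Proof.* Suppose that $\|x-x_*\|\le\rho$ at the start of an iteration. Then $\|\Gamma(x,\rho)\|\le2\rho$ and $\rho^{1/3}\le\vartheta_i/128$. By (3) and Lemma 4.1,
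$$\|x^+-x_*\|\le\tfrac{32}{31}\big(\vartheta_i\rho/2+\rho^{4/3}\big)\le\vartheta_i\rho.$$
This proves the first assertion.

Measure costs in units of $c\chi\kappa^2$, and put $a=\log(1/c_0)$. The cost $W_i$ of $\mathrm{RP}_i$ satisfies $W_0=0$ and $W_i\le b(W_{i-1}+3b^i+3a)$. Hence $W_i\le b^i(3ib+6a)$.

In an iteration at level $i$ we have $\log(1/\rho)\le4(b^{i+1}+a)$. For $i<k-1$ this follows from the choice of $i$, and for $i=k-1$ from $n\le b^k$. The iteration therefore costs at most $b^i(4kb+10a)$, and it increases $\log(1/\rho)$ by $b^i\le n$. The total cost is at most $2n(4kb+10a)$. Finally, $b\le2n^{1/k}$, and $a\le\log n\le kn^{1/k}$ for small $\varepsilon$. ∎

## 5 Lower bound

We now show that an exponent of the form $1+\Theta(1/m)$ is necessary. The hard function puts a new tangential *marker* into each informative subgradient, with size proportional to the distance of the query from the active manifold. An accurate output must be almost free of markers. We show that at some time the remaining computation depends on markers of $m+1$ very different ages, and that $m$ vectors cannot carry them all.

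### 5.1 Maximum of multiple quadratics

Fix $N\ge1$, $0<\rho\le1/8$, and an $m$-vector method that starts at $0$ and makes at most $N$ calls.

Let $z_j=\frac12\cos\frac{(2j+1)\pi}{2N+2}$ for $0\le j\le N$. Let $U$ be the space of functions from these nodes to $\mathbb R^{N+1}$, with
$$\|u\|^2=\frac1{N+1}\sum_j\|u(z_j)\|^2.$$
Vectors of $\mathbb R^{N+1}$ are identified with constant functions. Let $Z$ be multiplication by $z$, so that $\|Z\|\le1/2$.

Let $a_0,\dots,a_N$ and $b_1,\dots,b_N$ be orthonormal bases of $\mathbb R^{N+1}$ and of $V=\mathbb R^N$. Put $V_t=\operatorname{span}(b_1,\dots,b_t)$. Let $\mathbb E_t\subset U\oplus V$ consist of the pairs $(u,v)$ such that $u$ takes values in $\operatorname{span}(a_0,\dots,a_t)$ and $v\in V_t$.

With $\xi_0=\rho a_0/2$, define
$$F(u)=\tfrac12\langle u,u-Zu\rangle-\langle\xi_0,u\rangle,\qquad q_{w,\xi}(u,v)=F(u)+\tfrac12\|v\|^2+\langle w,v\rangle(1-\langle\xi,u\rangle).$$
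Choose a finite subset $\mathcal N$ of the unit ball of $V$ such that $\max_{w\in\mathcal N}\langle w,v\rangle\ge\|v\|/2$ for all $v$. Enlarge it so that it is closed under projection onto each $V_t$.

The function $f$ is a maximum of quadratic pieces, built by a resisting oracle [17]. The initial pieces are the *base pieces* $q_{w,0}$ with $w\in\mathcal N$, and $q_\infty(x)=4\|x\|^2-1$.

Suppose that $t-1$ pieces have been added and that all answers so far lie in $\mathbb E_{t-1}$. Given a request $(x,\eta)$, select a piece that is active at $x$ and has the largest derivative along $\eta$ among the active pieces.

- If it is $q_\infty$, return $8x$. We call this call *void*.
- If it is a base piece $q_{w,0}$, we may take $w\in V_{t-1}$. Set $w_t=w+b_t$ and $\xi_t=a_t/(8\sqrt N)$.
- If it is an added piece $q_{w_s,\xi_s}$, set $w_t=w_s+b_t/\sqrt N$ and $\xi_t=\xi_s+a_t/(8\sqrt N)$.

In the last two cases, add the piece $q_{w_t,\xi_t}$, write $x_t=(u_t,v_t)$ for the query, and return $g_t=\nabla q_{w_t,\xi_t}(x_t)\in\mathbb E_t$. After the method stops, append calls at $0$ until exactly $N$ pieces have been added. Let $f$ be the maximum of all the pieces.

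**Lemma 5.1.** *The construction describes an admissible run of the method on $f$. Every piece has Hessian between $I/4$ and $8I$. The minimizer is $x_*=((I-Z)^{-1}\xi_0,0)$, and $\|x_*\|\le\rho$. Assumption 1 holds with*
$$(L,\sigma,\mu,\beta,C,\bar\rho)=(3,\tfrac12,\tfrac12,\tfrac32,1,\tfrac14).\tag{5}$$
*Moreover, $\|x_t\|<1$ for every $t$.*

*Proof.* The piece added at step $t$ agrees with the selected piece on $\mathbb E_{t-1}$. So neither this step nor a later one changes the maximum on $\mathbb E_{t-1}$. All information given to the method is therefore correct for $f$, and each answer is a subgradient with the required directional derivative.

Orthogonality gives $\|w_t\|\le2$ and $\|\xi_t\|\le1/8$. The Hessian bounds follow, as does $q_{w,\xi}(x)<3\|x\|^2\le q_\infty(x)$ for $\|x\|\ge1$. Hence $\|x_t\|<1$.

The base pieces give $f\ge F(u)+\|v\|/2\ge-1/256$. So $q_\infty$ is inactive for $\|x\|\le3/8$, and the formula for $x_*$ follows. Comparison with the base pieces shows that any active piece $q_{w,\xi}$ satisfies
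$$\langle w,v\rangle(1-\langle\xi,u\rangle)\ge\|v\|/2.\tag{6}$$
Its gradient is
$$\big(\nabla F(u)-\langle w,v\rangle\xi,\ \ v+(1-\langle\xi,u\rangle)w\big).\tag{7}$$
For $\|x-x_*\|\le1/4$, these formulas give (a)–(c) with $H=I-Z$ and $B=0$. The three conditions pass to convex combinations of active gradients. ∎

By (7), the vector $y_t=x_t-g_t$ equals
$$y_t=(\xi_0+\theta_t\xi_t+Zu_t,\ -c_tw_t),\qquad\theta_t=\langle w_t,v_t\rangle,\quad c_t=1-\langle\xi_t,u_t\rangle.\tag{8}$$
Here $7/8\le c_t\le9/8$, and $\theta_t\ge4\|v_t\|/9$ by (6). The $w_t$ are linearly independent, and hence so are the $y_t$. There is thus a unique strictly upper triangular matrix $\Lambda$ with
$$x_t=\sum_{s<t}\Lambda_{st}y_s.$$

The next lemma expresses the limits on storage and on speed through $\Lambda$. Its first part is the usual relation between state dimension and off-diagonal rank in linear systems theory [6].

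**Lemma 5.2.** *(i) For each $t$, the block $(\Lambda_{js})_{j\le t<s}$ has rank at most $m$. (ii) For $s<t$, we have $|\Lambda_{st}|\le3N^{3/2}e^{t-s}\theta_t$.*

*Proof.* (i) A void call cannot enlarge the stored subspace. Let $S$ be the stored subspace just after $g_t$ is processed. Then $S\subset\operatorname{span}(y_1,\dots,y_t)$, and every later query lies in $S+\operatorname{span}(y_{t+1},\dots,y_N)$. Linear independence gives $\sum_{j\le t}\Lambda_{js}y_j\in S$ for all $s>t$. The appended calls contribute zero columns.

(ii) Let $\varphi$ be the linear functional on $V$ with $\varphi(w_s)=1$ and $\varphi(w_j)=0$ for $j\ne s$. Let $\nu_j$ be its norm on $V_j$, so that $\nu_{s-1}=0$. Both rules for $w_j$ give $|\varphi(b_j)|\le\nu_{j-1}+\sqrt N$. Hence $\nu_j\le\sqrt2\,\nu_{j-1}+\sqrt N$, and $\nu_t\le N^{3/2}e^{t-s}$. Now use $c_s|\Lambda_{st}|=|\varphi(v_t)|\le\nu_t\|v_t\|$. ∎

### 5.2 A rank estimate

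Let $e_0,\dots,e_N$ be the standard basis of $\mathbb C^{N+1}$. Given a real strictly upper triangular $N\times N$ matrix $\Lambda$ and numbers $\theta_t\ge0$, define
$$\gamma_t(z)=e_0+\theta_te_t+z\sum_{s<t}\Lambda_{st}\gamma_s(z),\qquad X_\lambda=\sum_t\lambda_t\gamma_t,\qquad X_*(z)=\frac{e_0}{1-z}.\tag{9}$$
For the run above, $\gamma_t$ and $X_*$ give the $U$-components of $y_t$ and $x_*$ in the basis $\xi_0,\dots,\xi_N$. The polynomial $\gamma_t$ has degree less than $t$ and is supported on the coordinates $0,\dots,t$.

We use two facts about a function $\psi$ that is subharmonic on $\mathbb C$ [18]. First, $\max_{|z|=r}\psi(z)$ is convex in $\log r$. Second, inside a disc, $\psi$ is at most the Poisson integral of its boundary values. The logarithm of a sum of moduli of polynomials is subharmonic.

**Lemma 5.3.** *Let $P\ge\max\{N,3\}$ and $\bar n>0$. Suppose that:*

*(H1) $\|\gamma_t(z)\|_1\le P$ for all $t$ and $|z|\le1/P$;*

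*(H2) $|\Lambda_{st}|\le Pe^{t-s}\theta_t$ for $s<t$;*

*(H3) every block $(\Lambda_{js})_{j\le t<s}$ has rank at most $m$;*

*(H4) some $\lambda\in\mathbb R^N$ satisfies $\|X_\lambda(z)-X_*(z)\|_1\le e^{-\bar n}$ for $|z|\le1/P$.*

*Then $\bar n<(12K)^{2m+4}\log^2P$, where $K=\lceil8N/\bar n\rceil$.*

*Proof.* Suppose that the conclusion fails. Set
$$h=40(m+1)K\log P,\qquad r=e^{-h}\le P^{-3},$$
and, for $1\le i\le m+1$,
$$p_i=(24K^2)^{i-1}\lceil2hK\rceil,\qquad\ell_i=2Kp_i.$$
Then
$$h\ell_{m+1}\le9600(m+1)^2\,24^mK^{2m+4}\log^2P\le\bar n/2.\tag{10}$$

**Step 1: choice of a time.** We use a norm that gives more weight to recent markers. For $y\in\mathbb C^{N+1}$ and an index set $I$, put
$$[y]_I=\sum_{s\in I}e^{s/K}|y_s|,\qquad[y]=[y]_{\{0,\dots,N\}}.$$
By (H1), $[\gamma_s(z)]\le Pe^{s/K}$ for $|z|\le1/P$. Define
$$\Delta_t=\min_\lambda\ \max_{|z|\le r}\,[X_\lambda(z)-X_*(z)],$$
where $\lambda\in\mathbb R^N$ ranges over vectors with $\lambda_s=0$ for $s>t$.

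For such $\lambda$, the coefficient of $z^t$ in $X_\lambda-X_*$ is $-e_0$. Cauchy's estimate gives $\Delta_t\ge r^t$, so $\Delta_{\ell_{m+1}}\ge e^{-\bar n/2}$ by (10). On the other hand, (H4) gives $\Delta_t\le e^{-7\bar n/8}$ for $t\ge N$. In particular, $\ell_{m+1}<N$.

Choose an integer $t\in[\ell_{m+1},2N]$ that maximizes $e^{t/K}\Delta_t$. On $[N,2N]$ this quantity is at most $e^{-5\bar n/8}$, so $t<N$. Since $p_i<N$, we obtain
$$\Delta_{t+p_i}\le e^{-p_i/K}\Delta_t\qquad(1\le i\le m+1).\tag{11}$$
This $t$ is fixed from now on. Put $I_i=\{t-\ell_i+1,\dots,t\}\subset\{1,\dots,t\}$.

**Step 2: a test polynomial for each scale.** Fix $i$, and write $p=p_i$ and $\Delta=e^{-p/K}\Delta_t$. By (11), there is a vector $\lambda$ supported on indices at most $t+p$ such that $[X_\lambda-X_*]\le\Delta$ on $|z|\le r$. Put $\zeta=\Lambda\lambda$.

Equation (9) gives $X_\lambda(z)=X_\lambda(0)+zX_\zeta(z)$ and $X_*(z)=e_0+zX_*(z)$. The maximum principle therefore yields
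$$[X_\zeta(z)-X_*(z)]\le2\Delta/r\qquad(|z|\le r).\tag{12}$$
Evaluating the two error bounds at $z=0$ gives
$$\sum_se^{s/K}\theta_s|\lambda_s|\le\Delta,\qquad\sum_se^{s/K}\theta_s|\zeta_s|\le2\Delta/r.\tag{13}$$
Split $\zeta=\zeta'+\zeta''$ into its entries with $s\le t$ and those with $s>t$, and define
$$\pi_i=X_{\zeta''}/\Delta.$$
We prove three estimates for $\pi_i$.

First, (H2) and (13) give $|\zeta_s|\le Pe^{p-s/K}\Delta$ for $s>t$. Hence, for $|z|\le1/P$,
$$[\pi_i(z)]\le P^3e^p\le e^{2p},\qquad[\pi_i(z)]_{\{0,\dots,t-\ell_i\}}\le P^3e^{p-\ell_i/K}\le1.\tag{14}$$

Second, $X_{\zeta'}-X_*=(X_\zeta-X_*)-\Delta\pi_i$ is supported on $\{0,\dots,t\}$. By the definition of $\Delta_t$, its norm is at least $e^{p/K}\Delta$ somewhere on $|z|\le r$. Using (12), (14) and $p/K\ge2h$, we get
$$\max_{|z|\le r}\,[\pi_i(z)]_{I_i}\ge e^{p/K}-2/r-1\ge\tfrac12e^{p/K}.\tag{15}$$

Third, fix any $j$ and let $|z|\le r$. The polynomial $\gamma_s$ vanishes on the coordinates $I_j$ if $s\le t-\ell_j$. For $s\in I_j$, equation (9) with (H1) and (H2) then gives
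$$[\gamma_s(z)]_{I_j}\le e^{s/K}\theta_s(1+rP^3e^{\ell_j})\le2e^{\ell_j}e^{s/K}\theta_s.$$
By (13), $[X_{\zeta'}(z)]_{I_j}\le4e^{\ell_j}\Delta/r$. Since $X_*$ vanishes on $I_j$, (12) gives
$$[\pi_i(z)]_{I_j}\le6e^{h+\ell_j}.\tag{16}$$

**Step 3: a common evaluation point.** The maximum in (15) could occur at a different point for each $i$. To find one point for all $i$, put $\psi(z)=\log[\pi_i(z)]_{I_i}$ and $\Psi(s)=\max_{|z|=s}\psi(z)$.

We have $\Psi(1/P)\le2p_i$ by (14) and $\Psi(r)\ge0$ by (15). Also $\log(1/(Pr))\ge h/2$. Convexity in the logarithm of the radius gives
$$\Psi(r)-\Psi(r/2)\le(4p_i\log2)/h\le3p_i/h.$$
The Poisson kernel of the disc of radius $r$ is at least $1/3$ at points of modulus $r/2$. Hence the nonnegative function $\Psi(r)-\psi$ has mean at most $9p_i/h$ on $|z|=r$. It therefore exceeds $p_i/(4K)$ on at most a fraction $36K/h<1/(m+1)$ of that circle.

Consequently there is a single $z$ with $|z|=r$ such that
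$$[\pi_i(z)]_{I_i}\ge\tfrac12e^{3p_i/(4K)}\ge e^{p_i/(2K)}\qquad(1\le i\le m+1).\tag{17}$$

**Step 4: linear independence.** Let $Y_i$ be the restriction of $\pi_i(z)$ to the coordinates $1,\dots,t$. Put $\omega_i=e^{p_i/(8K)}$, so that $\omega_{i+1}=e^{3Kp_i}$. Then
$$[Y_i]_{I_i}\ge\omega_i^4,\qquad[Y_j]_{I_i}\le\omega_{\max\{i,j\}}\quad(j\ne i).$$
The first inequality is (17). The second follows from (14) if $j<i$ and from (16) if $j>i$.

Suppose that $\sum_j\alpha_jY_j=0$ nontrivially. Normalize so that $\max_j|\alpha_j|\omega_j=1$, with the maximum attained at $i$. Applying $[\cdot]_{I_i}$ gives
$$\omega_i^3\le\sum_{j\ne i}\frac{\omega_{\max\{i,j\}}}{\omega_j}\le m\omega_i.$$
This is impossible, because $\omega_i^2\ge e^{h/2}>m$. So $Y_1,\dots,Y_{m+1}$ are linearly independent over $\mathbb C$.

**Step 5: the storage bound.** Let $\mathcal L$ be the complex span of the vectors $\sum_{j\le t}\Lambda_{js}\gamma_j(z)$ with $s>t$, restricted to the coordinates $1,\dots,t$. By (H3), $\dim\mathcal L\le m$. Induction in (9) shows that the restriction of $\gamma_s(z)$ lies in $\mathcal L$ for every $s>t$. Each $Y_i$ is a combination of these restrictions, so it lies in $\mathcal L$. This contradicts Step 4. ∎

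### 5.3 Complexity of $m$-vector methods

**Theorem 5.1.** *Fix $0<\rho\le1/8$, and let $\varepsilon$ be below a threshold depending only on $\rho$. Let $m,N\ge1$ be integers with*
$$N\le\frac n{200}\left[\Big(\frac n{\log^3n}\Big)^{1/(2m+4)}-12\right].\tag{18}$$
*Consider any $m$-vector method in dimension $(N+1)^2+N$ that makes at most $N$ calls. There is a finite maximum $f$ of strongly convex quadratics, satisfying Assumption 1 with the constants (5) and $\|x_0-x_*\|\le\rho$, and an admissible run on $f$ whose output $\hat x$ satisfies*
$$\|\hat x-x_*\|>\varepsilon,\qquad f(\hat x)-f(x_*)>\varepsilon^2/8.$$

*Proof.* Take $x_0=0$ and use the construction of Section 5.1. By strong convexity, it suffices to prove the first inequality. Suppose that $\|\hat x-x_*\|\le\varepsilon$. We apply Lemma 5.3 with $P=n^4$ and $\bar n=n/2$. Since $N\le n^2$, Lemma 5.2 gives (H2) and (H3) for large $n$.

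Let $Q$ be an $\mathbb R^{N+1}$-valued polynomial of degree at most $N$. Write $Q(z)=\sum_jQ_jT_j(2z)$, where the $T_j$ are the Chebyshev polynomials. Their discrete orthogonality gives $\sum_j\|Q_j\|^2\le2\|Q\|_U^2$. Also $|T_j(w)|\le(|w|+\sqrt{1+|w|^2})^j\le e^{j|w|}$ for complex $w$. Hence
$$\|Q(z)\|\le e\sqrt{2(N+1)}\,\|Q\|_U\qquad(|z|\le1/(2N)).$$
Let $J$ take coordinates in the basis $\xi_0,\dots,\xi_N$. The construction gives $\|Ja_0\|_1=2/\rho$ and $\|Ja_t\|_1\le16\sqrt N$ for $t\ge1$. For large $n$, therefore,
$$\|JQ(z)\|_1\le P\|Q\|_U\qquad(|z|\le1/P).\tag{19}$$

By (8), the $U$-component of $y_t$ has norm at most $1$. So (19) gives (H1).

Next write $\hat x=(\hat u,\hat v)=\sum_t\lambda_ty_t$. The polynomial $(1-z)X_\lambda(z)-e_0$ has degree at most $N$. It represents $(I-Z)\hat u-\xi_0$, which has norm at most $3\varepsilon/2$. By (19), $\|X_\lambda-X_*\|_1\le3P\varepsilon\le e^{-n/2}$ on $|z|\le1/P$. This is (H4).

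Finally, (18) gives $12K\le192N/n+12\le(n/\log^3n)^{1/(2m+4)}$. Lemma 5.3 then yields $n/2<16n/\log n$, which is false for large $n$. ∎

Consider the class defined by Assumption 1, the constants (5) and $\|x_0-x_*\|\le\rho_1$. Let $N_m(\varepsilon)$ be the least number of calls with which, in every dimension, some $m$-vector method guarantees distance at most $\varepsilon$ on this class.

**Corollary 5.1.** *(i) For every fixed $m\ge3$,*
$$1+\frac1{2m+4}\le\liminf_{\varepsilon\to0}\frac{\log N_m(\varepsilon)}{\log n}\le\limsup_{\varepsilon\to0}\frac{\log N_m(\varepsilon)}{\log n}\le1+\frac1{\lfloor(m-1)/2\rfloor}.$$
*In particular, $N_{4m+11}(\varepsilon)/N_m(\varepsilon)\to0$.*

*(ii) For every fixed $a>1$, the least $m$ with $N_m(\varepsilon)\le n\log^an$ has order $\log n/\log\log n$.*

*Proof.* Part (i) combines Theorems 4.1 and 5.1. For its last assertion take $k=2m+5$.

For (ii), Theorem 5.1 forces $(n/\log^3n)^{1/(2m+4)}\le200\log^an+12$, which gives the lower bound on $m$. For the upper bound, apply Theorem 4.1 with $k=\lceil\log n/((a-1)\log\log n)\rceil$. ∎

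The lower bound also holds for the maximum of Rayleigh quotients, the first test problem of [19]. On the unit sphere in $\mathbb R\times\mathbb R^d$, an $m$-vector method means one that starts at the pole $(1,0)$ and forms linear combinations of the pole, $m$ stored ambient vectors and the new Riemannian subgradient. The normalizing retraction, the exponential map and parallel transport along geodesics only form such combinations.

**Corollary 5.2.** *Take $\rho,\varepsilon,m,N$ as in Theorem 5.1 and $d=(N+1)^2+N$. For every $m$-vector method on this sphere with at most $N$ calls, there are a finite maximum of Rayleigh quotients and an admissible run whose output is farther than $\varepsilon/2$ from every global minimizer.*

*Proof.* Homogenize the pieces of $f-f(x_*)$. At $\tilde x=\pm(1,x)/\sqrt{1+\|x\|^2}$, the maximum of the resulting Rayleigh quotients is $(f(x)-f(x_*))/(1+\|x\|^2)$. Active and directionally active pieces correspond in the two problems.

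The Riemannian gradient of the piece obtained from $q$ is a combination of the pole, $\tilde x$ and $(0,\nabla q(x))$. It can be computed from the Euclidean answer, since $f(x_*)=\min F$ is fixed in advance. On the equator only the piece obtained from $q_\infty$ is active, and its gradient vanishes there.

Deleting the first coordinate therefore gives an $m$-vector method for $f$. An output within $\varepsilon/2$ of a minimizer on the sphere would give a point within $\varepsilon$ of $x_*$, contrary to Theorem 5.1. ∎

**Remark 5.1.** The dimension and the number of pieces of the hard function grow as $\varepsilon$ decreases. Theorem 5.1 does not exclude faster rates whose constants depend on them.

If the method never repeats a request, all answers come from one fixed subgradient selection. Methods that rely on identical answers to repeated requests are not covered. Neither are randomized methods, nor methods that manipulate individual coordinates or digits.

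## 6 Conclusions

Under Assumption 1 and in the model of Definition 2.1, the dimension-free local complexity with $m$ stored vectors is $\log^{1+\Theta(1/m)}(1/\varepsilon)$. A nested conjugate subgradient method attains this form of bound on Riemannian manifolds without solving QP subproblems. The optimality of a short recurrence, which CG has on quadratics, does not carry over: every fixed number of vectors is beaten by a larger one.

Our bounds leave a factor of about four in the coefficient of $1/m$. The exact exponent remains open, as does the extension of the lower bound to the methods excluded in Remark 5.1.
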